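\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{A Short Regret Analysis of Distributed Associative Memory\\ via Cross-Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a distributed associative memory (DAM), networked agents learn to recall one another's key--value pairs from gradients that arrive with different delays.
Wang, Zecchin and Simeone gave a regret bound for their tree-based protocol for this task, DAM-TOGD.
This paper gives a short, self-contained proof of their theorem.
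The regret is at most a cross-correlation of gradients and iterates at lag zero, gradient descent controls the same cross-correlation at a lag equal to the delay, and a single use of the Cauchy--Schwarz inequality compares consecutive lags.
The proof also removes one term from the bound and allows arbitrary positive learning rates.
\end{abstract}

\section{Introduction}\label{sec:intro}

An \textit{associative memory} (AM) maps keys to stored values.
Updating such a map from a data stream is an online optimization problem, and several attention mechanisms can be derived in this way \cite{behrouz,testtime}.

Wang, Zecchin and Simeone \cite{dam} carried this view over to networks.
They introduced \textit{distributed associative memory} (DAM) and a protocol for it, DAM-TOGD, in which each agent runs \textit{online gradient descent} (OGD) \cite{zinkevich} on gradients collected over a routing tree.
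Their main theorem bounds the regret for any non-increasing learning rate.
A sequel \cite{ddam} studies dynamic regret with a constant learning rate.

Most of the proof in \cite{dam} is spent on recording which updates take place while each gradient is in transit.
General analyses of delayed feedback \cite{quanrud,joulani,ryabchenko,qiu} keep similar records.
In DAM-TOGD, however, all gradients from one source have the same delay, so the whole stream can be shifted in time at once.

This observation leads to the following results:
\begin{itemize}
\item We prove the main theorem of \cite{dam} by a chain of four inequalities, in which the effect of the delays is bounded in one line (Sec.~\ref{sec:pa}). Appendix~\ref{app:thm} contains the entire proof and relies on no earlier regret bound.
\item The same chain gives a stronger statement: it has no start-up term, its constants are no larger, and the learning rate need not be monotone.
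\item We recover the sublinear regret bound of \cite{dam} with its stated constants, avoiding two incorrect steps of the original derivation (Sec.~\ref{sec:pre} and Sec.~\ref{sec:ex}).
\end{itemize}

\section{Problem Setting}\label{sec:ps}

The model is that of \cite{dam}.
At time $t\ge1$, each agent $n\in\cN=\{1,\dots,N\}$ holds memory parameters $\bX_{n,t}\in\cX$ and observes a key--value pair, which defines a retrieval loss $f_{n,t}(\cdot)$.
Agent $n$ gives weight $w_{n,m}\ge0$ to the data of agent $m$, where $\sum_{m}w_{n,m}=1$, and we write $\cW_n=\{m:w_{n,m}>0\}$.
The local and network regrets are
\begin{equation}
\Reg_n(T)=\sum_{t=1}^T\sum_{m\in\cW_n}w_{n,m}\big(f_{m,t}(\bX_{n,t})-f_{m,t}(\bU_n^*)\big),
\qquad
\Reg(T)=\sum_{n\in\cN}\Reg_n(T),
\end{equation}
where $\bU_n^*\in\cX$ is the best fixed memory for agent $n$ in hindsight.

Norms and inner products are those of Frobenius.
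As in \cite{dam}, we assume for all $m$ and $t$ that
\textit{(i)} $f_{m,t}$ is convex;
\textit{(ii)} $\cX$ is a closed convex set of diameter $B$; and
\textit{(iii)} $\|\nabla f_{m,t}\|\le L_m$ on $\cX$.

Under DAM-TOGD, the gradient $\nabla f_{m,t}(\bX_{n,t})$ reaches agent $n$ at time $t+\tau_{n,m}$, where the integer $\tau_{n,m}\ge0$ is the round-trip time to agent $m$ on the routing tree of agent $n$.
Starting from any $\bX_{n,1}\in\cX$, the agent sets
\begin{equation}\label{eq:update}
\bX_{n,t+1}=\Pi_{\cX}\Bigg[\bX_{n,t}-\eta_{n,t}\sum_{m\in\cW_n:\ \tau_{n,m}<t}w_{n,m}\nabla f_{m,t-\tau_{n,m}}(\bX_{n,t-\tau_{n,m}})\Bigg],
\end{equation}
with $\Pi_{\cX}$ the Euclidean projection and $\eta_{n,t}>0$.
Let $\tau_{n,\min}$ and $\tau_{n,\max}$ be the smallest and largest of the delays $\{\tau_{n,m}\}_{m\in\cW_n}$, and let $\Delta\tau_n=\tau_{n,\max}-\tau_{n,\min}$.
For $t\le\tau_{n,\min}$ the sum in \eqref{eq:update} is empty, so $\bX_{n,t+1}=\bX_{n,t}$ and $\eta_{n,t}$ plays no role.

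\section{Preliminaries}\label{sec:pre}

This section states the theorem to be proved and reviews the existing arguments.

\subsection{The Known Regret Bound}

Let $K_n=\max_{m\in\cW_n}w_{n,m}L_m$, and define
\begin{equation}
S_n=\sum_{t=\tau_{n,\min}+1}^{T+\tau_{n,\max}}\eta_{n,t},
\qquad
H_n(E)=\sum_{t=\tau_{n,\min}+1}^{E}\frac{\|\bX_{n,t}-\bU_n^*\|^2-\|\bX_{n,t+1}-\bU_n^*\|^2}{2\eta_{n,t}} .
\end{equation}
As in \cite{dam}, the recursion \eqref{eq:update} is understood to continue past time $T$.

\begin{theorem}[{\cite[Theorem 3]{dam}}]\label{thm:old}
If $\eta_{n,t}$ is non-increasing in $t$, then DAM-TOGD satisfies\footnote{The outer sum is printed over $n\in\cW_n$ in \cite{dam}, a misprint for $n\in\cN$.}
\begin{equation}\label{eq:old}
\Reg(T)\le\sum_{n\in\cN}\Big(Q_nS_n+P_n\eta_{n,\tau_{n,\min}+1}+H_n(T+\tau_{n,\max})+C_n\Big),
\end{equation}
where
\begin{align}
Q_n&=\frac{K_n}{2}\sum_{m\in\cW_n}L_m+|\cW_n|K_n^2\sum_{m\in\cW_n}\tau_{n,m},\\
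P_n&=|\cW_n|^2K_n^2\tau_{n,\max}^2,\\
C_n&=\frac{\Delta\tau_n}{2}\Big(K_n\sum_{m\in\cW_n}L_m+|\cW_n|B^2\Big).
\end{align}
\end{theorem}

\subsection{Analysis by Unrolling}

The proof in \cite{dam} has the same form as the single-delay analysis of Langford, Smola and Zinkevich \cite{langford}.
Each difference $\bX_{n,t}-\bX_{n,t-\tau_{n,m}}$ is expanded into updates, and each update into gradients.
The result is a fourfold sum over a time $t$, two agents $m$ and $s$, and an offset $j\le\min\{\tau_{n,m},t-\tau_{n,s}-1\}$.
This sum is split into a start-up phase, which produces $P_n$, and a steady phase, and each is estimated using the monotonicity of the learning rate.

Two steps in the appendices of the arXiv version of \cite{dam} need repair.
The estimate of ``Part 2'' replaces $\eta_{n,t-j}$ by $\eta_{n,t-1}$, which is a lower bound when the learning rate is non-increasing.
The proof of the corollary uses a bound on $H_n(T+\tau_{n,\max})$ that can fail (see Sec.~\ref{sec:ex}).
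Our proofs show that the theorem and the corollary are nevertheless true.

\subsection{Analysis by Reduction}

For arbitrary delays, OGD was analyzed by Quanrud and Khashabi \cite{quanrud}.
Joulani, Gy\"orgy and Szepesv\'ari \cite{joulani} write the delayed regret as a non-delayed regret plus a drift of the predictions, an approach developed further in \cite{ryabchenko}.
Closest to our argument, Qiu, Jacobsen, Esposito and Zhang \cite[Lemma 5.1]{qiu} charge the delay to the movement of the iterates, weighting each move by the number of gradients still missing.

These results concern one loss per round, and because their delays vary, they track the order of arrival or the set of missing gradients.
The idea of paying for delay with movement is due to this line of work.
Our contribution is a way to apply it to DAM-TOGD with no such tracking.

\section{Proposed Analysis}\label{sec:pa}

\subsection{Approach}

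Consider the cross-correlation, at lag $k\ge0$, between the gradients supplied by agent $m$ and the error of agent $n$:
\begin{equation}\label{eq:R}
R_{n,m}(k)=\sum_{t=1}^T\big\langle w_{n,m}\nabla f_{m,t}(\bX_{n,t}),\ \bX_{n,t+k}-\bU_n^*\big\rangle .
\end{equation}
At lag $0$, this is the linearized regret on the data of agent $m$.
At lag $\tau_{n,m}$, every gradient is paired with the iterate to which it is applied, as in the standard analysis of OGD.
Raising the lag by one leaves the gradients unchanged and moves each iterate forward by one step.
It therefore changes \eqref{eq:R} by at most $w_{n,m}L_m$ times the length of the trajectory.
This bound does not depend on $k$, so the cost of the delay is obtained by multiplying it by $\tau_{n,m}$.

\subsection{Regret Analysis}

The resulting bound is expressed through the constants
\begin{equation}
\bar L_n=\sum_{m\in\cW_n}w_{n,m}L_m,\qquad
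D_n=\sum_{m\in\cW_n}w_{n,m}L_m\tau_{n,m},\qquad
q_n=\frac{\bar L_n^2}{2}+\bar L_nD_n .
\end{equation}

\begin{theorem}\label{thm:new}
For any positive learning rates, any agent $n$, and any integer $E$ with $T+\tau_{n,\min}\le E\le T+\tau_{n,\max}$, DAM-TOGD satisfies
\begin{equation}\label{eq:new}
\Reg_n(T)\ \le\ q_nS_n+H_n(E)+\Delta\tau_n\bar L_nB\ \le\ Q_nS_n+H_n(E)+C_n .
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:thm}.
\end{proof}

Since $P_n\ge0$, Theorem~\ref{thm:old} follows by taking $E=T+\tau_{n,\max}$ and summing over $n$.
The other extreme, $E=T+\tau_{n,\min}$, gives the sublinear rate.

\begin{corollary}\label{cor}
If $c>0$ and $\eta_{n,t}=c/\sqrt{t-\tau_{n,\min}}$ for $t>\tau_{n,\min}$, then
\begin{equation}\label{eq:cor}
\Reg(T)\le\sum_{n\in\cN}\Big(2cq_n\sqrt{T+\Delta\tau_n}+\frac{B^2}{2c}\sqrt T+\Delta\tau_n\bar L_nB\Big).
\end{equation}
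\end{corollary}

Corollary~\ref{cor} is proved in Appendix~\ref{app:cor}.
It implies \cite[Corollary 1]{dam}, which has $Q_n$ in place of $q_n$ and $P_nc+C_n$ in place of $\Delta\tau_n\bar L_nB$.
In $q_n$, each delay $\tau_{n,m}$ is multiplied by its own weight $w_{n,m}$, so a distant agent of little interest adds little to the leading term.

\section{Examples}\label{sec:ex}

Two scalar examples illustrate Theorem~\ref{thm:new}; the proofs do not depend on them.
In both, $\cX=[0,B]$, $\bX_{n,1}=B$, and $\bU_n^*=0$.

\medskip\noindent
\textbf{Tightness:}
Let all delays of agent $n$ equal $\tau<T$, and take $f_{m,t}(x)=L_mx$ and $\eta_{n,t}=B/(\bar L_nT)$.
Then $\bX_{n,t}=B(1-\max\{t-\tau-1,0\}/T)$ for $t\le T+\tau+1$, and hence
\begin{equation}
\Reg_n(T)=\bar L_nB\Big(\frac T2+\tau+\frac12-\frac{\tau(\tau+1)}{2T}\Big).
\end{equation}
Here $H_n(T+\tau)=\bar L_nBT/2$ and $q_nS_n=\bar L_nB(\tau+1/2)$, so the gap in the first inequality of \eqref{eq:new} tends to zero as $T\to\infty$.
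For equal delays, the coefficient $q_n$ therefore cannot be lowered.

\medskip\noindent
\textbf{Role of the Endpoint:}
Let agent $n$ give weight $1/2$ to itself (delay $0$) and weight $1/2$ to a neighbor $m$ (delay $2$), with $f_{n,t}=0$ and $f_{m,t}(x)=x$.
Take $B=T=1$ and $\eta_{n,t}=c/\sqrt t$ with $c=2\sqrt3$.
The first four iterates are $1,1,1,0$, so $H_n(T+\tau_{n,\max})=\sqrt3/(2c)$.
This exceeds the bound $B^2\sqrt T/(2c)$ used in \cite[Appendix B]{dam}, which is why we derive Corollary~\ref{cor} from $E=T+\tau_{n,\min}$.

\section{Conclusion}

The regret bound of DAM-TOGD follows from the one-step inequality for OGD once each gradient stream is shifted by its own delay.
Handling a stream as a whole removes the nested sums, the separate start-up phase, and the monotonicity assumption of the original analysis.
The argument relies on each route having a fixed delay.
For routes that change over time, the reductions in \cite{joulani,ryabchenko,qiu} remain the natural tools.

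\newpage
\appendix

\section{Proof of Theorem \ref{thm:new}}\label{app:thm}
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

Fix an agent $n$ and drop its index, so that sums over $m$ run over $\cW=\cW_n$.
Put
\[
\bY_t=\bX_t-\bU^*,\qquad
\bG_{m,t}=w_m\nabla f_{m,t}(\bX_t),\qquad
\bZ_t=\sum_m\bG_{m,t-\tau_m},
\]
with $\bG_{m,t}=\mathbf 0$ for $t\le0$.
Then $\|\bY_t\|\le B$, $\|\bG_{m,t}\|\le w_mL_m$, $\|\bZ_t\|\le\bar L$, and $\bX_{t+1}=\Pi_{\cX}[\bX_t-\eta_t\bZ_t]$.

Projection onto a closed convex set does not increase the distance to any point of that set \cite[Proposition 2.11]{orabona}.
For the points $\bX_t$ and $\bU^*$, this gives the standard OGD estimates \cite{zinkevich}
\begin{equation}\label{eq:step}
\|\bX_{t+1}-\bX_t\|\le\eta_t\bar L,
\qquad
\|\bY_{t+1}\|^2\le\|\bY_t\|^2-2\eta_t\langle\bZ_t,\bY_t\rangle+\eta_t^2\bar L^2 .
\end{equation}
As $\bX_{t+1}=\bX_t$ for $t\le\tau_{\min}$, the first $T+\tau_{\max}$ steps have total length at most $\bar LS$.
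By the Cauchy--Schwarz inequality, the cross-correlation \eqref{eq:R} therefore satisfies, for $0\le k<\tau_m$,
\begin{equation}\label{eq:lag}
R_m(k)-R_m(k+1)=\sum_{t=1}^T\langle\bG_{m,t},\bX_{t+k}-\bX_{t+k+1}\rangle\le w_mL_m\bar LS .
\end{equation}
The first inequality in \eqref{eq:new} now follows from
\begin{equation}\label{eq:chain}
\begin{aligned}
\Reg_n(T)
\overset{\text{(a)}}{\le}\sum_mR_m(0)
&\overset{\text{(b)}}{\le}\sum_mR_m(\tau_m)+\bar LDS\\
&\overset{\text{(c)}}{\le}\sum_{t=\tau_{\min}+1}^{E}\langle\bZ_t,\bY_t\rangle+\Delta\tau\bar LB+\bar LDS\\
&\overset{\text{(d)}}{\le}H(E)+\frac{\bar L^2}{2}S+\Delta\tau\bar LB+\bar LDS ,
\end{aligned}
\end{equation}
where
\begin{itemize}
\item[(a)] is convexity;
\item[(b)] sums \eqref{eq:lag} over $k=0,\dots,\tau_m-1$ and over $m$;
\item[(c)] writes $R_m(\tau_m)=\sum_{t=\tau_{\min}+1}^{T+\tau_m}\langle\bG_{m,t-\tau_m},\bY_t\rangle$ and moves the upper limit to $E$, which adds or removes at most $\Delta\tau$ terms, each of absolute value at most $w_mL_mB$;
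\item[(d)] sums the second estimate in \eqref{eq:step}, divided by $2\eta_t$.
\end{itemize}

It remains to compare the constants.
Since $\sum_mw_m=1$, Jensen's inequality gives $\bar L^2\le\sum_mw_mL_m^2\le K\sum_mL_m$.
Together with $\bar L\le|\cW|K$ and $D\le K\sum_m\tau_m$, this yields $q\le Q$.
Together with $2\bar LB\le\bar L^2+B^2$ and $|\cW|\ge1$, it yields $\Delta\tau\bar LB\le C$.
This proves the second inequality in \eqref{eq:new}.
\qed

\section{Proof of Corollary \ref{cor}}\label{app:cor}
\renewcommand{\theequation}{B-\arabic{equation}}
\setcounter{equation}{0}

Keep the notation above and take $E=T+\tau_{\min}$.
We have $S=c\sum_{s=1}^{T+\Delta\tau}s^{-1/2}\le2c\sqrt{T+\Delta\tau}$.
With $d_s=\|\bY_{s+\tau_{\min}}\|^2\in[0,B^2]$, summation by parts, as in \cite{zinkevich,langford}, gives
\begin{equation}
2cH(E)=\sum_{s=1}^T\sqrt s\,(d_s-d_{s+1})
=\sum_{s=1}^T\big(\sqrt s-\sqrt{s-1}\big)d_s-\sqrt T\,d_{T+1}
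\le B^2\sqrt T .
\end{equation}
Inserting both estimates into the first inequality of \eqref{eq:new} and summing over $n$ proves \eqref{eq:cor}.
\qed

\end{document}
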